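# Estimating Spatial Autocorrelation with Response-Adaptive Network Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spatial autocorrelation of a large network often has to be estimated from $n$ sampled nodes. Existing designs choose these nodes from the edges alone. Zhou, Tu, Chen and Wang (2015) recommended a snowball design and asked how far it could be improved. We show that the convergence rate itself improves when the responses already collected guide the sampling.

We find the best rate on two types of sparse networks with largest out-degree $d$. In the first, $d$ is bounded and in-degrees are arbitrary. In the second, all out-degrees are of order $d\le n^{1/4}$ and in-degrees are of at most that order. We assume a nonnegative autocorrelation bounded away from one, and a known, smooth, symmetric disturbance density with a fourth-moment tail condition. Let $\bar f\to\infty$ be the average follower count, capped at $n$, of the $n$ most followed nodes. Let $\tau$ be the upper $1/\bar f$ quantile of the absolute disturbance. The minimax error is then of order $d/(\tau\sqrt n)$ over all sequential designs, against $d/\sqrt n$ over all designs that ignore the responses.

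With bounded $d$ and enough hubs, the optimal error is of order $(n\log n)^{-1/2}$ for normal disturbances and $n^{-1/2-1/\alpha}$ for Student $t_\alpha$ disturbances, $\alpha>4$. The upper bound comes from a selective snowball design and an asymptotically normal estimator. For normal disturbances, we also show that no design on any network has Fisher information of larger order than $n\log n$.

KEY WORDS: Adaptive Sampling; Minimax Rate; Network Data Analysis; Snowball Sampling; Spatial Autocorrelation.

## 1. INTRODUCTION

The spatial autoregression model describes how the response of a node moves with the responses of the nodes it follows (Ord, 1975). When the whole network is observed, its autocorrelation parameter can be estimated by maximum likelihood (Lee, 2004) or by quadratic moments (Kelejian and Prucha, 1999). On a large online platform, however, responses can be collected for only a small fraction of the users. Chen et al. (2013) found that the way these users are chosen strongly affects the estimate.

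Zhou et al. (2015) proposed a paired maximum likelihood estimator for such samples. Their variance formula depends on the design only through a weighted count of the sampled edges. They therefore recommended a snowball design, called SNOW, which draws random seeds and collects their friends. They left open how much better any other design could be. Other work has developed methods for egocentric samples (Sewell, 2017), a least squares estimator with a matching sampling scheme (Huang et al., 2019), and subnetwork estimators (Li et al., 2023). In all of these, the sample is chosen without reference to the responses. To our knowledge, no rate faster than $n^{-1/2}$ has been obtained in this literature, and no lower bound covers designs that use the responses.

Our starting point is that edges are not equally valuable once one of their ends has been observed. A seed whose response is near zero tells us little about $\rho$, however many of its friends we collect. A seed with an extreme response shifts all of its followers. One should therefore inspect many seeds and expand only the extreme ones.

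The preference for extreme units is old. It underlies selective genotyping (Lander and Botstein, 1989), subdata selection for regression (Wang et al., 2019), and the correlation estimator of Hadar and Shayevitz (2019). The last two exploit the same normal extreme-value effect that produces our logarithm. Tracing links according to observed values is the idea of adaptive cluster and web sampling (Thompson, 1990, 2006). See also Castro et al. (2014) on adaptive detection of correlations, and Lunagómez et al. (2018) on the comparison of network designs.

Two difficulties are specific to spatial autoregression. First, a seed and its friends are determined simultaneously, so selecting on the seed's response can also select the friends' disturbances. The resulting bias depends on parts of the network that are never sampled. Second, a sequential design can do much more than screen seeds. It may, for example, search for nodes surrounded by many moderately large responses. A lower bound has to cover all such strategies.

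We make three contributions, the first two under the conditions of Section 2.4. First, we construct a selective snowball design and an estimating equation free of selection bias, and we prove asymptotic normality (Theorem 1). Second, we determine the minimax rate over all sequential designs on each individual network of our two types (Theorem 2). This answers the question of Zhou et al. (2015) for these networks, up to constants. The possible gain is a quantile of the disturbance, at a level fixed by the follower counts. Third, for normal disturbances we bound the information of every design on every network (Theorem 3). At $\rho=0$ the largest possible information is asymptotically $2n$ for designs that ignore the responses and $2n\log n$ for designs that use them.

Section 2 describes the method and states the theorems. Section 3 works out two examples, and Section 4 discusses what remains open. The proofs are in the Appendix.

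## 2. THE METHODOLOGY

### 2.1. Model Setup

Consider a fixed network on $N$ nodes. Let $a_{ij}=1$ if $i$ follows $j$ and $a_{ij}=0$ otherwise, with $a_{ii}=0$. An edge is an ordered pair with $a_{ij}=1$, and $j$ is then a followee of $i$. Write $d_i=\sum_ja_{ij}\ge1$ for the out-degree, $f_j=\sum_ia_{ij}$ for the follower count, and $d=\max_id_i$. With $W=(w_{ij})=(a_{ij}/d_i)$, the responses $\mathbb Y=(Y_1,\dots,Y_N)^\top$ satisfy

$$\mathbb Y=\rho W\mathbb Y+\varepsilon. \tag{2.1}$$

The $\varepsilon_i$ are independent and identically distributed with mean 0 and variance 1. Except in Theorem 3, we take $\rho\in[0,\bar\rho]$ for a fixed $\bar\rho\in(0,1)$. Put $\bar Y_i=\sum_jw_{ij}Y_j$, and define $q(u)$ by $P\{|\varepsilon_1|>q(u)\}=u$.

A *design* queries distinct nodes $i_1,\dots,i_n$ in turn, where $n\le N$, and observes their responses. The choice of $i_t$ may depend on the whole network, on external randomization, and on $Y_{i_1},\dots,Y_{i_{t-1}}$. The design is *network-only* if its choices do not depend on the responses. Simple random sampling and SNOW are network-only. We write $\mathcal S=\{i_1,\dots,i_n\}$, and partition $W$ into $W_{11},W_{12},W_{21},W_{22}$ according to $\mathcal S$ and its complement.

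Limits are taken as $n\to\infty$, and the network may change with $n$. For a fixed constant $D$, we consider sequences of networks of either of two types.

* **Type I.** $d\le D$. The follower counts are unrestricted.
* **Type II.** $d_i\ge d/D$ and $f_i\le Dd$ for every $i$, and $d\le n^{1/4}$.

Type I describes a platform on which users follow a limited number of accounts, while some accounts have enormous audiences. Type II includes undirected friendship networks with large, comparable degrees. With $f_{(1)}\ge f_{(2)}\ge\cdots$ denoting the ordered follower counts, define

$$\bar f=n^{-1}\sum_{j=1}^n\min\{f_{(j)},n\}.$$

### 2.2. The Value of an Edge

Suppose for the moment that the disturbances are normal. The Fisher information of a design at $\rho=0$ is

$$\mathcal I_n(0)=E\sum_{t=1}^n\Big\{\sum_{s<t}(w_{i_ti_s}+w_{i_si_t})Y_{i_s}\Big\}^2; \tag{2.2}$$

see Appendix D. For a network-only design the responses average out, leaving $E\sum_{s<t}(w_{i_ti_s}+w_{i_si_t})^2$. This is the weighted edge count of Zhou et al. (2015). For a general design, the responses in (2.2) are known before $i_t$ is chosen.

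Now query about $n$ seeds that have $\bar f$ followers each. A further $n$ queries suffice to expand a fraction $1/\bar f$ of them. If we expand the most extreme seeds, each new edge enters (2.2) with an extra factor of at least about $q(1/\bar f)^2$. The following design turns this heuristic into an estimator that is valid for all $\rho\in[0,\bar\rho]$.

### 2.3. Selective Snowball Sampling

Fix a small $\theta>0$ and an integer cap $b$. Let $\mathcal H$ consist of the $k=\lfloor\theta n\rfloor$ most followed nodes, which we call candidates. For each $h\in\mathcal H$, fix a set $F_h$ of $m_h=\min(f_h,b)$ of its followers. Define

$$u=k\Big/\sum_{h\in\mathcal H}m_h,\qquad \tau=q(u),\qquad \kappa=1/\log(1/u).$$

Let $\phi$ be a fixed nondecreasing $C^2$ function that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Put $g(x)=\operatorname{sign}(x)\,\phi\{(|x|-\tau)/\kappa\}$. The design has three stages.

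*Stage 1 (Pilot).* At each of the $n$ most followed nodes $h$, take $\lceil\min(f_h,n)/\bar f\rceil$ incoming edges. This gives at least $n$ edges, of which we keep a set $\mathcal E$ of size $\lfloor n/8\rfloor$. For each $(i,h)\in\mathcal E$, independently draw a uniformly random followee $i'$ of $i$ and a uniformly random followee $h'$ of $h$. Query these four nodes and form

$$Q(r)=\sum_{(i,h)\in\mathcal E}(Y_i-rY_{i'})(Y_h-rY_{h'}).$$

Let $\tilde\rho$ be the zero of $Q$ at which $Q'<0$, or 0 if there is none. This is a sampled version of a quadratic root estimator (Jin and Lee, 2012). Let $J=\{r:|r-\tilde\rho|\le dn^{-1/2}\log n\}$.

*Stage 2 (Screening).* For Type I, query every candidate $h$ and its followees. Select $h$ if $|Y_h-r\bar Y_h|>\tau$ for some $r\in J$, and put $\pi_h=1$ for all candidates. For Type II, query only the candidates. Select $h$ with probability 1 if $|Y_h|>\tau-\kappa$ and with probability $u$ otherwise, using independent coins. Let $\pi_h$ be the selection indicator divided by this probability (Horvitz and Thompson, 1952).

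*Stage 3 (Expansion).* For each selected $h$, query its followees and every $i\in F_h$. For Type I, also query all followees of $i$ and put $\tilde Y_{hi}=\bar Y_i$. For Type II, let $\tilde Y_{hi}$ be the response of one uniformly random followee of $i$, drawn independently for each pair $(h,i)$.

The estimator $\hat\rho$ is the zero in $J$ of

$$U(r)=\sum_{h\in\mathcal H}\pi_h\,g(Y_h-r\bar Y_h)\sum_{i\in F_h}(Y_i-r\tilde Y_{hi}). \tag{2.3}$$

If the $n$ queries run out, or if there is no unique zero, we report $\tilde\rho$. Unselected candidates contribute nothing to (2.3) for $r\in J$, so $U$ can be computed from the sample. The procedure uses only follower counts and the neighbor lists of the nodes it visits.

At $r=\rho$ the instrument $g(Y_h-r\bar Y_h)$ equals $g(\varepsilon_h)$. It is independent of the followers' disturbances, whatever the unsampled network looks like. Hence $EU(\rho)=0$ exactly. As a standard error we use

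$$\widehat{\rm SE}=\frac{\{(1+\iota\hat\rho^2)v_n\}^{1/2}}{|U'(\hat\rho)|},\qquad v_n=Eg(\varepsilon_1)^2\sum_{h\in\mathcal H}m_h,$$

where $\iota=0$ for Type I and $\iota=1$ for Type II.

### 2.4. The Asymptotic Properties

We use three conditions.

**(A1) Disturbance.** The density $p=e^{-\ell}$ of $\varepsilon_1$ is fixed, known, positive, and symmetric about 0. For a constant $L$, the function $\psi=\ell'$ satisfies $|\psi'|\le L$ and $|\psi''|\le L$. Moreover, $E(\varepsilon_1^4\mid|\varepsilon_1|>x)\le Lx^4$ for all $x\ge1$.

**(A2) Degrees.** The networks are of Type I or of Type II, and $\bar f\to\infty$.

**(A3) Sparsity.** Every set of at most $2n$ nodes contains at most $2Dn$ edges.

Condition (A1) holds for the standardized normal, logistic, and Student $t_\alpha$ laws with $\alpha>4$. For these laws $q(1/x)$ is of order $(\log x)^{1/2}$, $\log x$, and $x^{1/\alpha}$, respectively. Condition (A2) ensures that there are many more followers to choose from than can be queried.

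Condition (A3) is automatic for Type I, and is needed only for the lower bounds. It restricts small subnetworks and allows large degrees. For example, suppose each node follows $d$ uniformly chosen others. A union bound shows that (A3) with $D=2$ fails with probability at most $(Cd^2n/N)^{2n}$, for an absolute constant $C$.

**Theorem 1.** *Assume (A1) and (A2). Let $\theta$ be a sufficiently small constant, and choose $b$ so that $\sqrt n\le b=o(n)$ and $u\to0$. Then, uniformly over $\rho\in[0,\bar\rho]$, the design is completed within $n$ queries with probability tending to one, and*

$$\widehat{\rm SE}=O_p\Big(\frac d{\tau\sqrt n}\Big),\qquad\frac{\hat\rho-\rho}{\widehat{\rm SE}}\xrightarrow{d}N(0,1).$$

Since $1/u\ge b\bar f/n$, the choice $b=\lceil n/\bar f^{1/2}\rceil$ is always allowed.

To compare all designs on a given network, let $\mathcal R_n$ be the infimum of those $t$ for which some design and some estimator $\check\rho$ satisfy

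$$\sup_{0\le\rho\le\bar\rho}P_\rho(|\check\rho-\rho|>t)\le1/4.$$

Both may use the entire network and the density $p$. Define $\mathcal R_n^0$ in the same way, using network-only designs.

**Theorem 2.** *Assume (A1)–(A3). Then*

$$\mathcal R_n^0\asymp\frac d{\sqrt n}\qquad\text{and}\qquad\mathcal R_n\asymp\frac d{q(1/\bar f)\sqrt n}.$$

Because $q(1/\bar f)\to\infty$, every network-only design, including SNOW, is suboptimal in rate. The estimator of Theorem 1 has the optimal rate for normal disturbances with the above choice of $b$. It also has the optimal rate for any law in (A1) if $f_{(1)}=o(n)$ and $b\ge f_{(1)}$. In the remaining cases it comes within any prescribed diverging factor, which suffices to prove the upper bound.

The last result places no condition on the network and allows negative $\rho$.

**Theorem 3.** *Let the disturbances be standard normal and $|\rho|<1$. On every network, the Fisher information satisfies*

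$$\mathcal I_n(\rho)\le\frac{2n}{(1-|\rho|)^4}\quad\text{for network-only designs},\qquad\mathcal I_n(\rho)\le\frac{\{2+o(1)\}\,n\log n}{(1-|\rho|)^4}\quad\text{for all designs}.$$

*The $o(1)$ term depends only on $n$. At $\rho=0$, neither constant 2 can be lowered.*

## 3. EXAMPLES

### 3.1. Scale-Free Follower Networks

Consider a Type I network with $n=o(N)$ and $f_{(j)}\asymp(N/j)^\beta$ for $j\le n$, where $0<\beta<1$. Then $\bar f\asymp\min\{n,(N/n)^\beta\}$. Network-only designs have minimax error of order $n^{-1/2}$. By Theorem 2,

$$\mathcal R_n\asymp\{n\log\min(n,N/n)\}^{-1/2}\quad\text{(normal)},\qquad\mathcal R_n\asymp n^{-1/2}\min\{n,(N/n)^\beta\}^{-1/\alpha}\quad(t_\alpha).$$

A larger population thus helps the adaptive sampler. Once $N\ge n^{1+1/\beta}$, the two rates are $(n\log n)^{-1/2}$ and $n^{-1/2-1/\alpha}$.

### 3.2. Regular Friendship Networks

Consider an undirected $d$-regular network satisfying (A3), with $d\to\infty$ and $d\le n^{1/4}$. Adaptation lowers the minimax error from $d/\sqrt n$ to $d/\sqrt{n\log d}$ for normal disturbances, and to $d^{1-1/\alpha}/\sqrt n$ for $t_\alpha$ disturbances.

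Formula (2.2) also quantifies the gain at moderate degrees. Take normal disturbances and $\rho=0$, and suppose the sampled stars are disjoint and span no other edges. Compare SNOW with the design that expands a seed only when $|Y_h|>\tau$. The ratio of their information per expected query is

$$\frac{(d+1)\{2\tau\varphi(\tau)+u\}}{1+du},\qquad u=P(|\varepsilon_1|>\tau),$$

where $\varphi$ is the standard normal density. For $(d,\tau)=(10,1.5)$, $(100,2.2)$ and $(1000,2.9)$, selection multiplies the information by about 2.5, 4.9 and 8.1. These figures describe the information in the two designs. They do not describe the finite sample variance of $\hat\rho$.

## 4. CONCLUSION

On the networks studied here, collecting as many edges as possible does not give the best rate for estimating spatial autocorrelation. A design that screens nodes and expands only the extreme ones gains a factor $q(1/\bar f)$, and no sequential design gains more in order.

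Several questions remain. First, our threshold and standard error use the known disturbance law. Empirical versions are natural, but we have not analyzed them. Second, the upper bound uses $\rho\ge0$, and it does not cover networks with widely varying out-degrees, such as undirected networks with hubs. Third, the lower bound in Theorem 2 comes from values of $\rho$ near 0. At a fixed positive $\rho$ with heavy tails, a large disturbance may be detectable from a distance, and faster local rates may be possible. Finally, the exact constants in Theorem 2 are unknown.

## APPENDIX

### Appendix A. Useful Lemmas

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$, $\rho$, or the network. For both types we have $d\le n^{1/4}$ and $w_{ij}\le D/d$. Let $G=W(I-\rho W)^{-1}=\sum_{j\ge0}\rho^jW^{j+1}$, so that $\bar Y_i=(G\varepsilon)_i$. For $\rho\in[0,\bar\rho]$,

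$$w_{ij}\le G_{ij}\le C/d,\qquad\sum_jG_{ij}\le C,\qquad\sum_jG_{ij}^2\le C/d. \tag{A.1}$$

For martingale differences we use the standard inequality $\|\sum_jX_j\|_{L^4}^2\le C\sum_j\|X_j\|_{L^4}^2$. It gives $E\bar Y_i^4\le C/d^2$ and $EY_i^4\le C$. For functions $\phi_1,\phi_2$ that are centered under $p$, and constants $c_{ij}$, expanding the square gives

$$E\Big\{\sum_{i\ne j}c_{ij}\phi_1(\varepsilon_i)\phi_2(\varepsilon_j)\Big\}^2\le2E\phi_1^2\,E\phi_2^2\sum_{i\ne j}c_{ij}^2. \tag{A.2}$$

Condition (A1) gives $|\psi(x)|\le L|x|$. Integration by parts gives $E\psi=0$, $E\{\varepsilon_1\psi(\varepsilon_1)\}=1$ and $E\psi^2=E\psi'$.

**Lemma 1.** *Assume (A1). Let $u\to0$, $\tau=q(u)$ and $\kappa=1/\log(1/u)$. Then $\tau\to\infty$, $\tau\le Cu^{-1/4}$, and*

$$P(|\varepsilon_1|>\tau-2\kappa)\le Cu,\qquad P(|\varepsilon_1|>\tau+\kappa)\ge cu.$$

*Moreover, $q(u')\ge c(u/u')^{1/4}q(u)$ whenever $u\le u'$ and $q(u')\ge1$.*

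*Proof.* The first two claims follow from the positivity of $p$ and Markov's inequality. Taylor's theorem gives $|\log\{p(z-w)/p(z)\}-w\psi(z)|\le Lw^2/2$. Taking $w=1$ and integrating yields $Ee^{\psi}\le e^{L/2}$. For $0<w<1$, Hölder's inequality then gives

$$P(\varepsilon_1>x-w)\le e^{L/2}E\{e^{w\psi(\varepsilon_1)};\varepsilon_1>x\}\le e^LP(\varepsilon_1>x)^{1-w}.$$

Apply this with $(x,w)=(\tau,2\kappa)$ and $(x,w)=(\tau+\kappa,\kappa)$, and use $u^{-\kappa}=e$. For the last claim, $u\,q(u)^4\le E\{\varepsilon_1^4;|\varepsilon_1|>q(u')\}\le Lu'q(u')^4$. ∎

**Lemma 2.** *Assume (A1) and (A2). Stage 1 is network-only, uses at most $n/2$ queries, and gives $\tilde\rho-\rho=O_p(d/\sqrt n)$ uniformly in $\rho$.*

*Proof.* Let $k_i$ be the number of pilot edges incident to $i$. It is at most $1+n/\bar f+d$ for Type I and at most $(D+1)d$ for Type II. In both cases $\max_ik_i=o(n/d)$.

Write $Q(r)=Q_0+Q_1(\rho-r)+Q_2(\rho-r)^2$. Given $\varepsilon$, each coefficient is a sum of independent terms, whose unconditional second moments are bounded. It therefore differs from its conditional mean by $O_p(\sqrt n)$. The three conditional means are

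$$\sum_{\mathcal E}\varepsilon_i\varepsilon_h,\qquad\sum_{\mathcal E}(\varepsilon_i\bar Y_h+\varepsilon_h\bar Y_i),\qquad\sum_{\mathcal E}\bar Y_i\bar Y_h.$$

The first is $O_p(\sqrt n)$ by (A.2). The third is $O_p(n/d)$ by (A.1). The second is a quadratic form in $\varepsilon$ with mean $\sum_{\mathcal E}(G_{hi}+G_{ih})\ge|\mathcal E|/d$. The $i$th row of its matrix is a sum of $k_i$ rows of $G$, so its variance is at most $C\sum_ik_i^2/d=o(n^2/d^2)$.

Thus $Q_0=O_p(\sqrt n)$, $Q_2=O_p(n/d)$, and $Q_1\ge cn/d$ with probability tending to one. Since $d/\sqrt n\to0$, $Q$ has a zero with negative derivative within $O_p(d/\sqrt n)$ of $\rho$. A quadratic has at most one such zero. ∎

Under $\rho=0$, the node $i_t$ is determined by the past and $Y_{i_t}$ is independent of the past, with density $p$. Consequently, for any design, any fixed matrix $\Pi$, and centered $\phi_1,\phi_2$,

$$E_0\sum_{i,j\in\mathcal S}\Pi_{ij}\phi_1(Y_i)\phi_2(Y_j)=E(\phi_1\phi_2)\,E_0\sum_{i\in\mathcal S}\Pi_{ii}. \tag{A.3}$$

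Let $y=(Y_i)_{i\in\mathcal S}$ and $z=(\psi(Y_i))_{i\in\mathcal S}$. We pad these vectors with zeros when they multiply an $N\times N$ matrix.

**Lemma 3.** *Assume (A1)–(A3). Every design satisfies*

$$E_0\|W_{11}y\|^2+E_0\|W_{11}^\top z\|^2\le Cn\tau_*^2/d^2$$

*with $\tau_*=q(1/\bar f)$. Every network-only design satisfies it with $\tau_*=1$.*

*Proof.* By (A3), $\|W_{11}\|_F^2\le Cn/d^2$ for every $\mathcal S$. This proves the network-only claim.

For a general design, let $j_0=\lfloor2D\rfloor+1$. Call a node of the network saturated if it follows at least $j_0$ nodes of $\mathcal S$. There are fewer than $n$ saturated nodes, since any $n$ of them together with $\mathcal S$ would violate (A3). By (A3) again, at most $2Dn$ edges lead from saturated nodes into $\mathcal S$.

For each $i\le N$, write $(Wy)_i=x_i'+x_i''$. Here $x_i'$ is the contribution of the first $j_0$ followees of $i$ to be queried, and $x_i''$ is that of the later ones. Each $x_i''$ is the final value of a martingale whose coefficients are predictable and at most $D/d$. In total, at most $2Dn$ of these coefficients are nonzero. Hence $E_0\sum_{i\le N}(x_i'')^2\le Cn/d^2$.

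By the Cauchy–Schwarz inequality and (A3),

$$\sum_{i\in\mathcal S}(x_i')^2\le\frac C{d^2}\sum_{i,j\in\mathcal S}a_{ij}Y_j^2\le\frac C{d^2}\Big\{2Dn\tau_*^2+\sum_{j\in\mathcal S}\min(f_j,n)Y_j^2I(|Y_j|>\tau_*)\Big\}.$$

Each node is chosen before its response is seen. The last sum therefore has expectation at most $n\bar f\,E(\varepsilon_1^2;|\varepsilon_1|>\tau_*)\le Ln\tau_*^2$.

For $W_{11}^\top z$, reverse the edges and use $|\psi(x)|\le L|x|$. The count $\min(f_j,n)$ is replaced by $d_j\le d\le C\bar f$. For Type II the last inequality holds because the cap is inactive and the mean follower count is at least $d/D$. ∎

### Appendix B. Proof of Theorem 1

We argue along an arbitrary sequence of values of $\rho$, which gives uniformity. We define $U$ as if the budget were unlimited, with all random followees drawn in advance. The proof has six steps.

**Step 1 (Moments).** Write $g_h=g(\varepsilon_h)$, $g_h'=g'(\varepsilon_h)$ and $\zeta_{hi}=\tilde Y_{hi}-\bar Y_i$. Put

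$$R_h=\sum_{i\in F_h}(\varepsilon_i-\rho\zeta_{hi}),\qquad X_h=\sum_{i\in F_h}(\bar Y_i+\zeta_{hi}).$$

Then

$$U(\rho-\Delta)=\sum_h\pi_h\,g(\varepsilon_h+\Delta\bar Y_h)(R_h+\Delta X_h). \tag{B.1}$$

The function $g$ is odd, $g'$ is even and nonnegative, and $|g^{(j)}|\le C\kappa^{-j}$ for $j\le2$. All three vanish on $[-\tau,\tau]$. We also have

$$u\sum_hm_h=k,\qquad d\max_hm_h=o(n),\qquad\kappa^{-1}\le\log n,\qquad\tau\le Cn^{1/4}.$$

For Type II, $u\asymp1/d$, $d\to\infty$ and $\tau^4\le Cd$. Lemma 1 gives $v_n\asymp n$. The variance of $\sum_hm_hg_h^2$ is at most $k\max_hm_h$, so

$$\sum_hm_hg_h^2=v_n\{1+o_p(1)\}. \tag{B.2}$$

Let $\mathcal A_h=\{|\varepsilon_h|>\tau-2\kappa\}$, so that $P(\mathcal A_h)\le Cu$. Let $\|\cdot\|_h$ be the $L^4$ norm conditional on $\mathcal A_h$, and put $s=\tau/d+d^{-1/2}$. By (A1) and (A.1), $\|\varepsilon_h\|_h\le C\tau$ and $\|\bar Y_i\|_h\le Cs$ for every $i$.

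For Type I, $\zeta_{hi}=0$. For Type II, $s\asymp d^{-1/2}$, and the random followee equals $h$ with probability at most $D/d$. Hence $\|\zeta_{hi}\|_h^4\le C(1+\tau^4/d)\le C$. Given $\varepsilon$, the $\zeta_{hi}$ are independent and centered. Since $h\notin F_h$, we obtain for both types

$$\|R_h\|_h\le Cm_h^{1/2},\qquad\|X_h\|_h\le C(m_hs+m_h^{1/2}),\qquad u\sum_hm_h^{1/2}\le ku^{1/2}\le Cn\min(1,s). \tag{B.3}$$

**Step 2 (Budget).** Let $\Delta_n=2dn^{-1/2}\log n$. We have $\max_h|\bar Y_h|=O_p(n^{1/4}d^{-1/2})$. Together with Lemma 2, this shows that, with probability tending to one,

$$[\rho-\Delta_n/4,\rho+\Delta_n/4]\subset J\subset[\rho-\Delta_n,\rho+\Delta_n],\qquad\Delta_n\max_h|\bar Y_h|\le\kappa. \tag{B.4}$$

For Type I, selection of $h$ then implies $\mathcal A_h$. Stages 2 and 3 therefore cost at most $(D+1)\{k+\sum_hm_hI(\mathcal A_h)\}$ queries. The sum has mean at most $Ck$ and variance at most $Cbk=o(n^2)$.

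For Type II, selection of $h$ requires $\mathcal A_h$, or $|\bar Y_h|>\kappa$, or the success of its coin. The first and third events give binomial counts with means of order $ku\to\infty$. The second has probability at most $C\kappa^{-4}d^{-2}=o(u)$. Each selection costs at most $(2D+1)d$ queries.

In both cases, Stages 2 and 3 cost at most $Ck$ with probability tending to one, where $C$ does not depend on $\theta$. We fix $\theta\le1/(2C)$. Later constants in this appendix may depend on $\theta$.

**Step 3 (Selection weights).** This step concerns Type II only. Put $Z_h=\sum_{j\ne h}G_{hj}\varepsilon_j$, which is independent of $\varepsilon_h$. We have $Y_h=(1+\rho G_{hh})\varepsilon_h+\rho Z_h$. Hence $|\varepsilon_h|>\tau$ and $\pi_h\ne1$ together imply $|Z_h|>\kappa$.

For a sum $S$ of independent symmetric variables $T_j$, Hoffmann-Jørgensen (1974) proved that

$$P(|S|\ge3t)\le P(\max_j|T_j|\ge t)+4P(|S|\ge t)^2.$$

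By (A.1) and fourth moments, this gives

$$P(|Z_h|>\kappa)\le C(\kappa^{-4}d^{-3}+\kappa^{-8}d^{-4})=o(d^{-2}).$$

Given $\varepsilon$ and the random followees, the $\pi_h-1$ are independent and centered. Their variances are at most $1/u$ and their absolute means at most 2. By (B.3) and the Cauchy–Schwarz inequality,

$$E\Big\{\sum_h(\pi_h-1)g_hR_h\Big\}^2\le C\sum_hP(|Z_h|>\kappa)^{1/2}\|R_h\|_h^2=o(n).$$

The same holds with $X_h$ in place of $R_h$. Similarly,

$$E\Big|\sum_h(\pi_h-1)g_h'\bar Y_hR_h\Big|\le\frac{Cu}\kappa\sum_hP(|Z_h|>\kappa)^{1/2}\|\bar Y_h\|_h\|R_h\|_h=o(n/d).$$

Replacing every $\pi_h$ by 1 thus changes $U(\rho)$ by $o_p(\sqrt n)$ and $U'(\rho)$ by $o_p(n/d)$.

**Step 4 (Slope).** By (B.1) and Step 3,

$$-U'(\rho)=\sum_h(g_hX_h+g_h'\bar Y_hR_h)+o_p(n/d).$$

The terms containing $\zeta_{hi}$ have second moment at most $Cn\kappa^{-2}=o(n^2/d^2)$. Two sums remain.

The first is $\sum_{h,j}\Gamma_{hj}g_h\varepsilon_j$, where $\Gamma_{hj}=\sum_{i\in F_h}G_{ij}$. Since $\Gamma_{hh}\ge m_h/d$ and $g_h\varepsilon_h\ge\tau g_h^2$, (B.2) shows that its diagonal part is at least $\{1+o_p(1)\}v_n\tau/d$. By (A.1) and (A.2), its off-diagonal part has second moment at most $Cu\sum_hm_h^2/d=o(n^2/d^2)$.

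The second is $\sum_{i,j}c_{ij}\varepsilon_i\varepsilon_j$, where $c_{ij}=\sum_{h:i\in F_h}g_h'G_{hj}\ge0$. Its diagonal part is nonnegative. The $c_{ij}$ depend only on the absolute values of the disturbances, and given these values the signs are independent and uniform. The off-diagonal part therefore has second moment at most $2\sum_{i\ne j}E(c_{ij}^2\varepsilon_i^2\varepsilon_j^2)$. A node belongs to at most $d$ of the sets $F_h$, so this is at most

$$2d\sum_h\sum_{i\in F_h}\sum_{j\ne i}G_{hj}^2\,E\{(g_h')^2\varepsilon_i^2\varepsilon_j^2\}\le Cn\tau^2\kappa^{-2}=o(n^2\tau^2/d^2).$$

Hence $-U'(\rho)\ge cn\tau/d$ with probability tending to one.

On the event (B.4), differentiating (B.1) twice gives

$$\sup_{|r-\rho|\le\Delta_n}|U''(r)|\le C\kappa^{-2}\sum_h\pi_hI(\mathcal A_h)\big(\bar Y_h^2|R_h|+|\bar Y_hX_h|\big).$$

By (B.3), the right side has expectation at most $C\kappa^{-2}ns^2$. Moreover,

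$$\frac{\Delta_n\kappa^{-2}ns^2}{n\tau/d}\le C(\tau+d)n^{-1/2}\log^3n\to0.$$

It follows that $U'(r)/U'(\rho)\to1$ in probability, uniformly over $r\in J$.

**Step 5 (Normality of $U(\rho)$).** By Step 3, $U(\rho)=U_1-\rho U_2+o_p(\sqrt n)$, where

$$U_1=\sum_i\alpha_i\varepsilon_i,\qquad\alpha_i=\sum_{h:i\in F_h}g_h,\qquad U_2=\sum_hg_h\sum_{i\in F_h}\zeta_{hi}.$$

We have

$$\sum_i\alpha_i^2=\sum_hm_hg_h^2+\sum_{h\ne h'}|F_h\cap F_{h'}|\,g_hg_{h'}.$$

By (A.2), the last sum has second moment at most $2u^2d(\max_hm_h)\sum_hm_h=o(n^2)$. Thus $\sum_i\alpha_i^2/v_n\to1$ in probability.

Let $\mathcal B=\{h\in\mathcal H:|\varepsilon_h|>\tau\}$. Since $\alpha_i$ is independent of $\varepsilon_i$, we have $E\sum_{i\in\mathcal B}\alpha_i^2\le uv_n$. By (A.2),

$$E\Big(\sum_{i\in\mathcal B}\alpha_i\varepsilon_i\Big)^2\le2v_nE(\varepsilon_1^2;|\varepsilon_1|>\tau)=o(n).$$

Now condition on $\mathcal B$ and its disturbances. The $\alpha_i$ are then fixed, with $|\alpha_i|\le d=o(\sqrt n)$. The other disturbances are independent and symmetric, with variances $1-o(1)$ and bounded fourth moments. Lyapunov's theorem gives $U_1/\sqrt{v_n}\xrightarrow{d}N(0,1)$.

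For Type I, $U_2=0$. For Type II, $U_2$ is a sum of independent centered terms given $\varepsilon$. Their conditional fourth moments sum to $O_p(n)$, and their conditional variances sum to

$$V=\sum_hg_h^2\sum_{i\in F_h}\Big(\sum_jw_{ij}Y_j^2-\bar Y_i^2\Big).$$

Put $\Lambda_{hj}=I(j\ne h)\sum_{i\in F_h}w_{ij}$. Substituting $Y_j=\varepsilon_j+\rho\bar Y_j$ and using Step 1, we obtain

$$V=\sum_hm_hg_h^2+\sum_{h,j}\Lambda_{hj}g_h^2(\varepsilon_j^2-1)+O_p\{n(s+\tau^2/d)\}.$$

The remainder is $o_p(n)$. We have $\Lambda_{hj}\le D^2$, $\sum_h\Lambda_{hj}\le D^2d$ and $\sum_{h,j}\Lambda_{hj}\le k/u$. Split $g_h^2$ into its mean and its centered part. By (A.2), the middle sum then has second moment at most $C(u^2d+u)k/u=O(n)$.

So $V/v_n\to1$ in probability, and $U_2/\sqrt{v_n}$ is asymptotically standard normal conditionally on $\varepsilon$. Since $U_1$ is a function of $\varepsilon$, the two limits are independent. For both types,

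$$U(\rho)/\{(1+\iota\rho^2)v_n\}^{1/2}\xrightarrow{d}N(0,1).$$

**Step 6 (Conclusion).** By (B.4) and Steps 4 and 5, with probability tending to one $U$ has a unique zero in $J$. It lies within $O_p\{d/(\tau\sqrt n)\}$ of $\rho$. The mean value theorem gives $|U'(\hat\rho)|(\hat\rho-\rho)=U(\rho)\{1+o_p(1)\}$. Both assertions follow. ∎

### Appendix C. Proof of Theorem 2

**Step 1 (Upper bounds).** Lemma 2 gives $\mathcal R_n^0=O(d/\sqrt n)$. Put $r_n=d/\{q(1/\bar f)\sqrt n\}$, and suppose that $\lambda_n=\mathcal R_n/r_n\to\infty$ along a subsequence. Let $\lambda_n'=\min(\lambda_n,\bar f^{1/2})$ and $b=\lceil n/\lambda_n'\rceil$. Then $\sqrt n\le b=o(n)$ and $u\le\lambda_n'/\bar f\to0$. Lemma 1 gives $\tau\ge c\lambda_n^{-1/4}q(1/\bar f)$. Theorem 1 now yields $\mathcal R_n=O(\lambda_n^{1/4}r_n)$, a contradiction. Hence $\mathcal R_n=O(r_n)$.

**Step 2 (Likelihood).** We prove the two lower bounds together. Take $\tau_*$ as in Lemma 3, and put $\delta=\eta d/(\tau_*\sqrt n)$ for a small constant $\eta$. Since $d\le n^{1/4}$,

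$$\delta^2n\tau_*^2/d^2=\eta^2,\qquad\delta^3n/d\le\eta^2,\qquad\delta^4n\le\eta^2. \tag{C.1}$$

Call a random variable *small* if its absolute value has $E_0$-expectation at most $C\eta^2$, where $C$ depends on neither $\eta$ nor the design. We shall show that the laws of the data satisfy ${\rm KL}(P_0\|P_\delta)\le C\eta^2$. By conditioning on the external randomization, we may assume that the design is deterministic.

For a fixed $\mathcal S$, let $\varepsilon_{(1)}$ and $\varepsilon_{(2)}$ denote the sampled and unsampled disturbances. Eliminating the unsampled responses from (2.1) at $\rho=\delta$ gives

$$(I-M)y=\varepsilon_{(1)}+B\varepsilon_{(2)},\qquad B=\delta W_{12}(I-\delta W_{22})^{-1},\qquad M=\delta W_{11}+\delta BW_{21}. \tag{C.2}$$

Both $B$ and $M$ are nonnegative, with row sums at most $C\delta$ and entries at most $C\delta/d$.

The observed sequence $y$ determines $\mathcal S$. Multiplying the successive conditional densities shows that its density is the marginal density of the responses on that set, namely

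$$\mathcal L_\delta(y)=\det(I-M)\,E_Z\prod_{i\in\mathcal S}p(y_i-x_i),\qquad x=My+BZ.$$

Here $Z$ has the law $\nu_0$ of $\varepsilon_{(2)}$. For any other law $\nu$ of $Z$, which may depend on $y$, Jensen's inequality gives

$$\log\frac{\mathcal L_0}{\mathcal L_\delta}\le-\log\det(I-M)+E_\nu\sum_{i\in\mathcal S}\{\ell(y_i-x_i)-\ell(y_i)\}+{\rm KL}(\nu\|\nu_0). \tag{C.3}$$

**Step 3 (Sampled nodes).** We record some norm bounds. For Type I, $\delta\le C\eta n^{-1/2}$, $E_0\|y\|_\infty^4\le Cn$ and $E_0\|z\|_1^2\le Cn^2$.

For Type II, the column sums of $W$ are at most $D^2$. Hence $B$ and $M$ have column sums at most $C\delta$. They and their transposes then have operator norm at most $C\delta$ on both $\ell_2$ and $\ell_4$. Also, (A.3) gives $E_0\|Wy\|^2+E_0\|W^\top z\|^2\le Cn/d$.

We first claim that $\|My\|^2$ is small. Lemma 3 handles $\delta W_{11}y$. The quantity $\|\delta BW_{21}y\|^2$ is at most $C\delta^4n\|y\|_\infty^2$ for Type I and at most $C\delta^4\|y\|^2$ for Type II. Both are small.

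We next claim that

$$E_0\{-\log\det(I-M)-z^\top My\}\le C\eta^2. \tag{C.4}$$

We have $\|M\|_F^2\le C\delta^2n/d^2+C\delta^4n\le C\eta^2$. Since $|{\rm tr}\,M^j|\le\|M\|_F^j$ for $j\ge2$, it follows that $-\log\det(I-M)\le{\rm tr}\,M+C\eta^2$. Write

$$M=\delta W_{11}+\delta^2(W^2)_{11}-\delta^2W_{11}^2+M_3,\qquad M_3=\delta^3W_{12}W_{22}(I-\delta W_{22})^{-1}W_{21},$$

where $(W^2)_{11}$ is the sampled block of $W^2$. By (A.3), the first two matrices contribute exactly zero to $E_0({\rm tr}\,M-z^\top My)$. The contribution of the third is bounded in absolute value by $\delta^2(\|W_{11}\|_F^2+\|W_{11}^\top z\|\,\|W_{11}y\|)$, which is small by Lemma 3.

Finally, ${\rm tr}\,M_3\le C\delta^3n/d$. The term $|z^\top M_3y|$ is at most $C\delta^3\|z\|_1\|y\|_\infty$ for Type I and at most $C\delta^3\|W^\top z\|\,\|Wy\|$ for Type II. All of these are small, which proves (C.4).

**Step 4 (Unsampled nodes, Type I).** Take $\nu=\nu_0$. By Taylor's theorem, the middle term of (C.3) is at most

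$$-z^\top My+L(\|My\|^2+\|B\|_F^2)/2.$$

Since $\|B\|_F^2\le C\delta^2n\le C\eta^2$, Step 3 gives ${\rm KL}(P_0\|P_\delta)\le C\eta^2$.

**Step 5 (Unsampled nodes, Type II).** Here $\|B\|_F^2$ can be of order $\delta^2n/d$, which is too large. We cancel it by tilting $\nu$. Put $t=B^\top z$. Under $\nu$, let the $Z_j$ be independent with densities

$$\{1+t_jxI(|t_jx|\le1/2)\}\,p(x).$$

By symmetry these are densities, and the law of each $|Z_j|$ is unchanged. The means $\mu_j=t_jE(\varepsilon_1^2;|t_j\varepsilon_1|\le1/2)$ satisfy $|\mu_j|\le\min(1,|t_j|)$ and $t_j\mu_j\ge t_j^2-Ct_j^4$. In the expansion of $(1+v)\log(1+v)$, the odd powers have mean zero. Hence ${\rm KL}(\nu\|\nu_0)\le\|t\|^2/2+C\|t\|_4^4$, and

$$-z^\top B\mu+{\rm KL}(\nu\|\nu_0)\le-\|t\|^2/2+C\|t\|_4^4.$$

Let $\bar x=My+B\mu$, and let $B_i$ be the $i$th row of $B$. Then

$$E_\nu x_i^2=\bar x_i^2+\|B_i\|^2-\sum_jB_{ij}^2\mu_j^2,\qquad E_\nu|x_i|^3\le C(\bar x_i^2+\bar x_i^4+\|B_i\|^3).$$

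Expand $\ell$ to second order in (C.3), with cubic remainder. This yields

$$\log\frac{\mathcal L_0}{\mathcal L_\delta}\le\{-\log\det(I-M)-z^\top My\}+\frac12T_1+CT_2,$$

where

$$T_1=\sum_{i\in\mathcal S}\psi'(y_i)\|B_i\|^2-\|B^\top z\|^2,$$

$$T_2=\|My\|^2+\delta^2\|t\|^2+\|t\|_4^4+\|\bar x\|_4^4+\sum_{i\in\mathcal S}\|B_i\|^3.$$

The first term of $T_2$ is small by Step 3. The next three have expectation at most $C\delta^4n$, by the norm bounds and $|\mu_j|\le1$. The last is at most $C\delta^3n/d$. So $T_2$ is small by (C.1).

In $T_1$, replacing $B$ by $\delta W_{12}$ makes an error of at most $C\delta^3(n/d+\|W^\top z\|^2)$. Replacing $W_{12}$ in turn by the full rows $(W_{11},W_{12})$ makes an error of at most $\delta^2(L\|W_{11}\|_F^2+\|W_{11}^\top z\|^2)$. Both errors are small. What remains is

$$\delta^2\Big\{\sum_{i\in\mathcal S}\psi'(y_i)(WW^\top)_{ii}-z^\top WW^\top z\Big\}.$$

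This has expectation zero by (A.3), because $E\psi'=E\psi^2$. Again ${\rm KL}(P_0\|P_\delta)\le C\eta^2$.

**Step 6 (Testing).** Pinsker's inequality bounds the total variation distance by $({\rm KL}/2)^{1/2}$. Fix $\eta$ so that this is at most $1/4$. Every test between $P_0$ and $P_\delta$ then has error probabilities summing to at least $3/4$. For large $n$, $\delta\le\bar\rho$. An estimator that is within $t<\delta/2$ of the truth with probability $3/4$ under both laws would give a test whose errors sum to at most $1/2$. The minimax error is therefore at least $\delta/2$, for each choice of $\tau_*$. ∎

### Appendix D. Proof of Theorem 3

**Step 1 (Score).** Condition on the external randomization, and let $\mathcal F_t$ be generated by the first $t$ responses. Apply the Gram–Schmidt process to rows $i_1,\dots,i_n$ of $(I-\rho W)^{-1}$, obtaining orthonormal vectors $e_1,\dots,e_n$. Each $e_t$ is $\mathcal F_{t-1}$-measurable.

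By induction, the $\xi_t=e_t^\top\varepsilon$ are independent standard normal variables. Given $\mathcal F_t$, the vector $\varepsilon$ is normal with mean $\mu_t=\sum_{s\le t}\xi_se_s$ and covariance $I-\sum_{s\le t}e_se_s^\top$. Put $\mu=\mu_n$ and $\Pi=\sum_{t\le n}e_te_t^\top$.

The full-data score is $\varepsilon^\top G\varepsilon-{\rm tr}\,G$. The observed score is its conditional expectation,

$$\mu^\top G\mu-{\rm tr}(\Pi G)=\sum_t\big\{\xi_te_t^\top(G+G^\top)\mu_{t-1}+(\xi_t^2-1)e_t^\top Ge_t\big\}.$$

This is a sum of martingale differences. At $\rho=0$, its variance is (2.2). In general, use $\mu_{t-1}=E(\mu\mid\mathcal F_{t-1})$ and $E\|G^\top\mu\|^2=E\|\Pi G\|_F^2$. Jensen's and Minkowski's inequalities then give

$$\mathcal I_n(\rho)^{1/2}\le(E\|\Pi G\mu\|^2)^{1/2}+(1+\sqrt2)(E\|\Pi G\|_F^2)^{1/2}. \tag{D.1}$$

**Step 2 (Projection).** Use (C.2) with $\rho$ in place of $\delta$, and put $K=(I,B)$. The $n$ rows of $K$ span the range of $\Pi$, and $KK^\top\succeq I$. Hence $\Pi=K^\top(KK^\top)^{-1}K\preceq K^\top K$. The absolute row sums of $K$ and of $G$ are at most $(1-|\rho|)^{-1}$. Therefore

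$$\|\Pi G\|_F^2\le\frac n{(1-|\rho|)^4},\qquad\|\Pi G\mu\|^2\le\frac{n\|\mu\|_\infty^2}{(1-|\rho|)^4}. \tag{D.2}$$

For a network-only design, $\Pi$ is fixed and the score is a centered quadratic form with matrix $\Pi G\Pi$. Its variance is at most $2\|\Pi G\|_F^2$, which proves the first bound.

**Step 3 (Largest conditional mean).** Let $\mu^{(j)}$ be the $j$th coordinate of $\mu$. It is the final value of a martingale with conditionally normal increments and total conditional variance $\Pi_{jj}\le1$. For $\lambda>0$, we thus have $E\{e^{-\lambda^2\Pi_{jj}/2}\cosh(\lambda\mu^{(j)})\}=1$. It follows that

$$E\{\cosh(\lambda\mu^{(j)})-1\}\le e^{\lambda^2/2}E(1-e^{-\lambda^2\Pi_{jj}/2})\le\tfrac12\lambda^2e^{\lambda^2/2}E\Pi_{jj}.$$

Sum over $j$, using ${\rm tr}\,\Pi=n$, and take $\lambda^2=2\log n$. This gives $E\cosh(\lambda\|\mu\|_\infty)\le1+n^2\log n$, whatever the value of $N$. Since $x\mapsto\cosh(\lambda\sqrt x)$ is convex, $E\|\mu\|_\infty^2\le\{2+o(1)\}\log n$. The second bound follows from (D.1) and (D.2).

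**Step 4 (Sharpness).** Sampling $\lfloor n/2\rfloor$ isolated mutual pairs gives $\mathcal I_n(0)=4\lfloor n/2\rfloor$ by (2.2).

Next take $n$ hubs, each with $n$ followers who follow nobody else. Let the hubs follow only nodes that are never queried. Query $k=\lceil n/\log n\rceil$ hubs, and then $n-k$ followers of the hub with the largest absolute response. By (2.2),

$$\mathcal I_n(0)=(n-k)\,E\max_{j\le k}\varepsilon_j^2=\{2+o(1)\}\,n\log n.\qquad∎$$
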